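# ESTIMATING THE LEAST DISAGREE METRIC AT THE OPTIMAL RATE FOR ANY NUMBER OF CLASSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The least disagree metric (LDM) of a sample is the smallest probability with which a hypothesis must depart from a given predictor in order to change the prediction on that sample. Its empirical version, computed from $S$ instances and $N$ hypotheses in a $C$-class problem, is known to be consistent when $S=\omega(\log(CN))$. For last-layer perturbation with $d$ features, the setting in which the LDM is used, this paper removes both $C$ and $N$ from the condition. For every distribution the statistical error is $O(\sqrt{d/S})$, although the layer has $C(d+1)$ parameters and uniform convergence can fail completely. We also determine the minimax error, up to absolute constants, jointly in $C$, $d\ge9$, $S$, the confidence and the size of the LDM. As classes are added, the sample complexity first grows linearly, then stays constant, and finally drops back to its binary value.

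## 1 INTRODUCTION

Uncertainty-based active learning ranks unlabeled samples by how easily their predicted labels can change. The paper *Least Disagree Metric-based Active Learning* (Anonymous), called the source below, measures this by the LDM. Its Theorem 1 shows that the empirical LDM is consistent under metric, Lipschitz and coverage assumptions, provided that $S=\omega(\log(CN))$. Cho et al. (2024) give a finite-sample version, with statistical error $O(\sqrt{\log(CN)/S})$.

These guarantees deteriorate as the search over hypotheses becomes more thorough. The usual remedy is to replace $\log N$ by a dimension. For a last layer with $d$ features this gives $\sqrt{Cd/S}$ up to logarithms, so the price is a sample size linear in the number of classes.

Neither price has to be paid. Every hypothesis that changes the prediction at $x_0$ changes it on a halfspace within the class of $x_0$. Conversely, any such halfspace can be cut off by giving up the least likely other class and reusing its weights. A near-optimal disagreement set therefore consists of a $d$-parameter part and a remainder of mass $O(1/C)$. The small mass of the remainder offsets its $O(Cd)$ parameters. Our contributions are the following.

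1. For last-layer hypotheses, the statistical error of the empirical LDM is $O(\sqrt{(d+\log(1/\delta))/S})$ for all $C$, all $N$ and all distributions (Theorem 1).
2. A refined form of this bound is minimax optimal, and its dependence on $C$ has three regimes (Theorem 3).
3. The upper bound follows from a theorem for general hypothesis spaces, which also contains the theorem of the source (Theorem 4).

## 2 LEAST DISAGREE METRIC (LDM)

This section recalls the LDM and states the results. Throughout, $K$ and $c$ denote positive absolute constants that may change between statements. For $\delta\in(0,1)$ we write
$$\Lambda:=d+\log(1/\delta).$$

### 2.1 DEFINITION OF LDM

Let $P$ be the instance distribution on $\mathcal X$, and let $\mathcal H$ be a space of hypotheses $h:\mathcal X\to[C]$, where $C\ge2$. Fix $\hat h\in\mathcal H$ and $x_0\in\mathcal X$. Set
$$D_h:=\{x:h(x)\ne\hat h(x)\},\qquad \rho(h,\hat h):=P(D_h),\qquad \mathcal H^{\hat h,x_0}:=\{h\in\mathcal H:x_0\in D_h\}.$$

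**Definition 1** (from the source). The LDM is $L=L(\hat h,x_0):=\inf_{h\in\mathcal H^{\hat h,x_0}}\rho(h,\hat h)$.

The algorithm of the source perturbs only the last layer of a network. We may then identify an instance with its feature vector $x\in\mathbb R^d$. The hypothesis space becomes the space $\mathcal H_{C,d}$ of *affine heads*
$$h_W(x)=\operatorname*{arg\,max}_{j\in[C]}s_j(x),\qquad s_j(x)=w_j^{\mathsf T}x+b_j,\qquad W=(w_j,b_j)_{j\in[C]},$$
where ties go to the smallest index.

**Definition 2.** Let $y_0=\hat h(x_0)$, and for $v\in\mathbb R^d$ let
$$E_v:=\{x:\hat h(x)=y_0,\ v^{\mathsf T}(x-x_0)\ge0\}.$$
The *within-class depth* of $x_0$ is $T:=\inf_vP(E_v)$. The *gap* is $\Delta:=L-T$.

Thus $T$ is the halfspace depth (Tukey, 1975) of $x_0$ for the restriction of $P$ to the predicted class of $x_0$.

### 2.2 EMPIRICAL LDM

Let $X_1,\dots,X_S$ be i.i.d. from $P$, with empirical measure $P_S$. For a set $\mathcal H_N\subset\mathcal H$ of $N$ hypotheses, put
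$$L_{N,S}:=\min_{h\in\mathcal H_N\cap\mathcal H^{\hat h,x_0}}P_S(D_h),\qquad L_{N,\infty}:=\min_{h\in\mathcal H_N\cap\mathcal H^{\hat h,x_0}}P(D_h),$$
with $\min\emptyset=1$. The first quantity is the empirical LDM. The difference $L_{N,\infty}-L\ge0$ is the *search error*, which would remain even if $P$ were known. We write $L_{\infty,S}$ for the empirical LDM computed over all of $\mathcal H$. Its search error is zero.

The main theorem is proved in Appendix A.

**Theorem 1.** *Let $\mathcal H=\mathcal H_{C,d}$, and let $P$, $\hat h$, $x_0$, $S$ and $\delta$ be arbitrary.*

*(a) The gap satisfies $0\le\Delta\le\min\{L,1/(C-1)\}$. With probability at least $1-\delta$, simultaneously for all $N$ and all $\mathcal H_N\subset\mathcal H$,*
$$L_{N,S}\ \ge\ L_{\infty,S}\ \ge\ L-K\left(\sqrt{\frac{L\Lambda}{S}}+\min\Big\{\Delta,\sqrt{\frac{\Delta\,Cd}{S}}\Big\}\right).\tag{1}$$

*(b) If $\mathcal H_N$ is independent of $X_1,\dots,X_S$, then with probability at least $1-\delta$,*
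$$|L_{N,S}-L|\ \le\ (L_{N,\infty}-L)+K\sqrt{\frac{d+\log(1/\delta)}{S}}.\tag{2}$$

Uniform convergence of $P_S(D_h)$ cannot give this result. Let $P$ be uniform on the unit circle, let $\hat h\equiv1$, let $x_0$ lie outside the disc, and let $C>S\ge3$. Some head predicts class 1 exactly on the convex hull of the sample. This head lies in $\mathcal H^{\hat h,x_0}$ and has $P_S(D_h)=0$, while $P(D_h)=1$.

**Corollary 2.** *Let $\mathcal H=\mathcal H_{C,d}$, and let $\mathcal H_N$ be independent of the sample.*

*(a) Let $C,N,d,P,\hat h,x_0$ vary arbitrarily with $S$, subject to $S/d\to\infty$. If the search error is at most $\varepsilon+o_{\mathbb P}(1)$, then so is $|L_{N,S}-L|$.*

*(b) Fix $C,d,P,\hat h,x_0$, and let $\mathcal H_N$ consist of $N$ i.i.d. draws of $W$ from a nondegenerate Gaussian. Then $L_{N,S}\to L$ in probability as $\min(N,S)\to\infty$.*

By the triangle inequality for $\rho$, the hypothesis on the search error in (a) follows from Assumption 2 and Eqn. (3) of the source. Part (b) needs none of the assumptions of the source.

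### 2.3 MINIMAX RATE

Active learning looks for samples with small LDM, so we measure the error over distributions with $L\le\ell$. Let $\mathcal R(\ell)$ be the infimum of the numbers $r$ with the following property. For every $\hat h\in\mathcal H_{C,d}$ and every $x_0$, some estimator $\hat L(X_1,\dots,X_S)$ satisfies $\mathbb P[|\hat L-L|>r]\le\delta$ for all $P$ with $L\le\ell$.

**Theorem 3.** *Let $C\ge2$, $d\ge9$, $S\ge1$, $0<\ell\le1/4$ and $0<\delta<1/8$. Put $\mu=\min\{\ell,1/C\}$. Then, up to absolute constants,*
$$\mathcal R(\ell)\ \asymp\ \min\Big\{\ell,\sqrt{\frac{\ell\Lambda}{S}}\Big\}+\min\Big\{\mu,\sqrt{\frac{\mu\,Cd}{S}}\Big\}.\tag{3}$$
*The estimator $\min\{L_{\infty,S},\ell\}$ attains this rate.*

The proof is in Appendix B. The case $\ell=1/4$ shows that the condition $S/d\to\infty$ cannot be weakened, for any estimator and any $C$. At a fixed confidence level, (3) gives the number of instances needed for accuracy $\varepsilon\le c\ell$:

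| Number of classes | Optimal sample size |
|---|---|
| $C\le1/\ell$ | $\Theta(Cd\ell/\varepsilon^2)$ |
| $1/\ell\le C\le c/\varepsilon$ | $\Theta(d/\varepsilon^2)$ |
| $C\ge K/\varepsilon$ | $\Theta(d\ell/\varepsilon^2)$ |

### 2.4 GENERAL HYPOTHESIS SPACES

The probabilistic part of Theorem 1 uses only the following structure. The notion of a stable rule is that of a stable compression scheme (Bousquet et al., 2020), with output required to lie in the family.

**Definition 3.** A finite set $U\subset\mathcal X$ is *avoidable* for a family of sets if some member is disjoint from $U$. A *stable rule of order $p$* assigns to each avoidable $U$ a member $A(U)$ disjoint from $U$, subject to the following condition. Each avoidable $U$ has a subset $B$, called a *basis*, with $|B|\le p$ and $A(U')=A(U)$ whenever $B\subset U'\subset U$.

For $1\le d\le p$, a pair $(\mathcal F,\mathcal E)$ of nonempty families is *$(d,p)$-layered* if

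- $\mathcal F$ is a union of at most $e^p$ families, each with a stable rule of order $p$;
- $\mathcal E$ has a stable rule of order $d$;
- every member of $\mathcal F$ contains a member of $\mathcal E$.

We assume that the sets, rules and resulting events are measurable. This is automatic in our applications, where they are finite or semialgebraic.

**Theorem 4.** *Let $(\mathcal F,\mathcal E)$ be $(d,p)$-layered. Put $L=\inf_{F\in\mathcal F}P(F)$, $T=\inf_{E\in\mathcal E}P(E)$ and $\Delta=L-T$. With probability at least $1-\delta$,*
$$\min_{F\in\mathcal F}P_S(F)\ \ge\ L-K\left(\sqrt{\frac{L\Lambda}{S}}+\min\Big\{\Delta,\sqrt{\frac{\Delta p}{S}}\Big\}\right).\tag{4}$$

Any family of at most $N$ sets, paired with $\mathcal E=\{\emptyset\}$, is $(1,\max\{1,\log N\})$-layered. For an arbitrary $\mathcal H$, Theorem 4 and the elementary bound (6) below therefore recover the theorem of the source. The gain comes when $\Delta\ll L$, because the larger dimension $p$ then multiplies only $\Delta$.

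## 3 LDM-BASED ACTIVE LEARNING

LDM-based querying favors the pool samples with the smallest empirical LDM. Corollary 3 of the source preserves the order of one fixed pair asymptotically. The next statement covers a whole pool at a finite sample size that depends on neither $C$ nor $N$.

**Corollary 5.** *Fix $\hat h\in\mathcal H_{C,d}$, a finite pool $\mathcal P$, and a set $\mathcal H_N$ whose search error is at most $\gamma/4$ at every point of $\mathcal P$. Let*
$$S\ge K\gamma^{-2}\big(d+\log(|\mathcal P|/\delta)\big).$$
*With probability at least $1-\delta$, all $x,x'\in\mathcal P$ with $L(\hat h,x')-L(\hat h,x)>\gamma$ satisfy $L_{N,S}(\hat h,x)<L_{N,S}(\hat h,x')$.*

*Proof.* By (2) and a union bound, all the estimates are within $\gamma/2$ of their targets. □

## 4 RELATED WORK

The closest results are Theorem 1 of the source and Theorem 1 of Cho et al. (2024). The proof in the source controls all $N$ sampled hypotheses uniformly.

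*Dimension-based bounds* apply to the LDM through relative deviation inequalities (Li et al., 2001), compression for multiclass linear predictors (Daniely & Shalev-Shwartz, 2014), or convex programs with discarded constraints (Campi & Garatti, 2011). For affine heads their scale is $\sqrt{LCd/S}$ at best. Logarithmic factors have been removed from related bounds by Bousquet et al. (2020), Hanneke & Kontorovich (2021) and Mathiasen et al. (2026). Theorem 1 improves on that scale polynomially, by a factor of order $\sqrt{LC}$ when $L\ge1/C$.

*Halfspace depth* equals the LDM when $\hat h$ is constant, by Lemma 6. Its sampling behavior is studied by Burr & Fabrizio (2016) and Hayakawa et al. (2023). Its approximation by random directions, the analogue of the search error, is studied by Nagy et al. (2020) and Briend et al. (2023). Related testing problems for binary halfspaces appear in Blais et al. (2021) and Chen et al. (2026).

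*Several tools* are borrowed. Lemma 8 is the leave-one-out sampling lemma (see Gärtner & Welzl, 2001). Lemma 9(a) is the counting argument of Clarkson & Shor (1989), as used by Matoušek (1995). Bounding packing numbers by sampling is classical (see Haussler, 1995), as is chaining. Lemma 12 is a standard second-moment calculation of the kind used for block models (Mossel et al., 2015). The ingredients specific to this paper are the comparison of the LDM with within-class depth, the two-level count and the bound that follows from it, and the multiclass construction in Appendix B.3.

## 5 CONCLUSION

For last-layer perturbation, order $d/\varepsilon^2$ instances estimate the LDM to accuracy $\varepsilon$, up to the search error, however many classes there are and however many hypotheses are searched. Eqn. (3) gives the exact order of the error when the LDM is small. The results concern statistical error, with $\hat h$ and $x_0$ chosen independently of the $S$ instances. We do not give a rate for the search error of Gaussian perturbation, and we do not claim independence of $C$ when earlier layers are also perturbed.

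## REFERENCES

Anonymous. Least disagree metric-based active learning. Manuscript under double-blind review.

E. Blais, R. Ferreira Pinto Jr., and N. Harms. VC dimension and distribution-free sample-based testing. STOC, 2021.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. COLT, 2020.

S. Briend, G. Lugosi, and R. I. Oliveira. On the quality of randomized approximations of Tukey's depth. arXiv:2309.05657, 2023.

M. Burr and R. Fabrizio. Error probabilities for halfspace depth. arXiv:1605.04323, 2016.

M. C. Campi and S. Garatti. A sampling-and-discarding approach to chance-constrained optimization: feasibility and optimality. *J. Optim. Theory Appl.*, 2011.

X. Chen, R. Ferreira Pinto Jr., N. Harms, S. Patel, and R. A. Servedio. Distribution-free halfspace testing with samples. arXiv:2608.11346, 2026.

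S. J. Cho, G. Kim, J. Lee, J. Shin, and C. D. Yoo. Querying easily flip-flopped samples for deep active learning. ICLR, 2024. arXiv:2401.09787.

K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.*, 1989.

A. Daniely and S. Shalev-Shwartz. Optimal learners for multiclass problems. COLT, 2014.

B. Gärtner and E. Welzl. A simple sampling lemma: analysis and applications in geometric optimization. *Discrete Comput. Geom.*, 2001.

S. Hanneke and A. Kontorovich. Stable sample compression schemes: new applications and an optimal SVM margin bound. ALT, 2021.

D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A*, 1995.

S. Hayakawa, T. Lyons, and H. Oberhauser. Estimating the probability that a given vector is in the convex hull of a random sample. *Probab. Theory Related Fields*, 2023.

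Y. Li, P. M. Long, and A. Srinivasan. Improved bounds on the sample complexity of learning. *J. Comput. Syst. Sci.*, 2001.

M. E. Mathiasen, J. Qian, and N. Zhivotovskiy. An optimal agnostic PAC algorithm. arXiv:2608.06363, 2026.

J. Matoušek. On geometric optimization with few violated constraints. *Discrete Comput. Geom.*, 1995.

E. Mossel, J. Neeman, and A. Sly. Reconstruction and estimation in the planted partition model. *Probab. Theory Related Fields*, 2015.

S. Nagy, R. Dyckerhoff, and P. Mozharovskyi. Uniform convergence rates for the approximated halfspace and projection depth. *Electron. J. Stat.*, 2020.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

J. W. Tukey. Mathematics and the picturing of data. *Proc. International Congress of Mathematicians*, 1975.

## A PROOF OF THEOREM 1

We use Bernstein's inequality in the following form (see Boucheron et al., 2013, Theorem 2.10). If $|f|\le1$ and $P_n$ is the empirical measure of $n$ i.i.d. points, then with probability at least $1-e^{-u}$,
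$$(P-P_n)f\le\sqrt{2uPf^2/n}+2u/n.\tag{5}$$
The distance between two sets is $P(F\triangle F')$.

### A.1 THE STRUCTURE OF AFFINE HEADS

**Lemma 6.** *For $\mathcal H=\mathcal H_{C,d}$, every $D_h$ with $h\in\mathcal H^{\hat h,x_0}$ contains some $E_v$. Moreover,*
$$T\ \le\ L\ \le\ T+\min_{j\ne y_0}P[\hat h(X)=j]\ \le\ T+\frac1{C-1}.$$

*Proof.* Suppose that $h_W(x_0)=j\ne y_0$, and put $v=w_j-w_{y_0}$. For $x\in E_v$,
$$s_j(x)-s_{y_0}(x)\ge s_j(x_0)-s_{y_0}(x_0).$$
Class $j$ beats $y_0$ at $x_0$, with ties taken into account, so it also beats $y_0$ at $x$. Hence $E_v\subset D_{h_W}$ and $T\le L$.

For the upper bound, fix $j\ne y_0$, $v\in\mathbb R^d$ and $\gamma>0$. Let $\hat s_a$ be the scores of $\hat h$. For $\eta>0$ define a head $h_\eta$ by
$$s_a(x)=\hat s_a(x)-\eta a\quad(a\ne j),\qquad s_j(x)=s_{y_0}(x)+\eta^2\big(v^{\mathsf T}(x-x_0)+\gamma\big).$$
Since $s_j(x_0)>s_{y_0}(x_0)$, we have $h_\eta\in\mathcal H^{\hat h,x_0}$.

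Fix $x$ with $a:=\hat h(x)\ne j$. A class tied with $a$ under $\hat s$ has a larger index. So for all small $\eta$, the score $s_a(x)$ exceeds every $s_b(x)$ with $b\notin\{a,j\}$ by at least $\eta$. If $a\ne y_0$, it also exceeds $s_j(x)=s_{y_0}(x)+O(\eta^2)$. If $a=y_0$, it exceeds $s_j(x)$ whenever $v^{\mathsf T}(x-x_0)<-\gamma$. The reverse Fatou lemma gives
$$L\le\limsup_{\eta\to0}P(D_{h_\eta})\le P[\hat h(X)=j]+P[\hat h(X)=y_0,\ v^{\mathsf T}(X-x_0)\ge-\gamma].$$
Let $\gamma\downarrow0$, and take the infimum over $v$ and $j$. The last inequality of the lemma holds because the $C-1$ classes are disjoint. □

**Lemma 7.** *The families $\mathcal F=\{D_h:h\in\mathcal H_{C,d}^{\hat h,x_0}\}$ and $\mathcal E=\{E_v:v\in\mathbb R^d\}$ are $(d,p)$-layered with $p=C(d+1)$.*

*Proof.* Split $\mathcal F$ into $C-1$ families according to $j=h(x_0)$. Let $U$ be avoidable for the $j$th family. The conditions $h_W(x_0)=j$ and $h_W(x)=\hat h(x)$ for $x\in U$ are finitely many homogeneous linear inequalities in $W\in\mathbb R^p$, some of them strict. Replace each "$>0$" by "$\ge1$". The resulting closed polyhedron is nonempty by scaling. Let $W_U$ be its point of least norm, and set $A(U)=D_{h_{W_U}}$.

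By the KKT conditions, $W_U$ is a nonnegative combination of the normals of active constraints. By Carathéodory's theorem for cones, at most $p$ of these suffice. Let $B$ consist of the points of $U$ that supply them. If $B\subset U'\subset U$, then $W_U$ is feasible for $U'$ and satisfies the KKT conditions there. Hence $W_{U'}=W_U$.

For $\mathcal E$, apply the same argument to the least-norm $v\in\mathbb R^d$ such that $v^{\mathsf T}(x-x_0)\le-1$ for all $x\in U$ with $\hat h(x)=y_0$. The containment condition is part of Lemma 6. □

### A.2 SAMPLING, COUNTING AND PACKING

Let $(\mathcal F,\mathcal E)$ be $(d,p)$-layered. Attach to each $F\in\mathcal F$ the rule $A$ of one subfamily containing it. For a sequence $Z=(Z_1,\dots,Z_m)$, let $Z(F)$ be the number of indices $i$ with $Z_i\in F$. Define
$$F^Z:=A(\{Z_i:Z_i\notin F\}),\qquad \mathcal F_k(Z):=\{F^Z:F\in\mathcal F,\ Z(F)\le k\},\qquad \nu(Z):=\min_{E\in\mathcal E}Z(E).$$
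Define $E^Z$ and $\mathcal E_k(Z)$ in the same way from the rule of $\mathcal E$. Lemmas 8 and 10 also apply to $\mathcal E$, with $d$ in place of $p$.

**Lemma 8.** *If $Z_1,\dots,Z_{m+1}$ are exchangeable and $F$ is fixed, then $\mathbb P[Z_{m+1}\in F^Z\setminus F]\le p/(m+1)$.*

*Proof.* Let $I$ be the set of indices $i\le m+1$ with $Z_i\notin F$. Choose at most $p$ indices that represent a basis of $\{Z_i:i\in I\}$. If $i\in I$ is not among them, deleting the $i$th term leaves the output of $A$ unchanged, and this output avoids $Z_i$. So at most $p$ indices $i\in I$ satisfy $Z_i\in A(\{Z_l:l\in I\setminus\{i\}\})$. By exchangeability, all $m+1$ indices are equally likely to have this property. □

**Lemma 9.** *Let $k\ge0$.*

*(a) A stable rule of order $p$ takes at most $\exp(p+\sqrt{pk})$ values on the avoidable subsequences of $Z$ that omit at most $k$ terms.*

*(b)* $|\mathcal F_k(Z)|\le\exp\big(3p+\sqrt{dk}+\sqrt{p\,(k-\nu(Z))_+}\big)$.

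*Proof.* (a) The case $k=0$ is clear. Otherwise, form a random index set $J$ by keeping each index independently with probability $q=p/(p+k)$. For each value, choose an index set $I$ that produces it and omits at most $k$ terms, and choose basis indices $B\subset I$. The event $B\subset J\subset I$ has probability at least
$$q^p(1-q)^k\ge(1+k/p)^{-p}e^{-p}\ge e^{-p-\sqrt{pk}},$$
since $\log(1+x)\le\sqrt x$. On this event the rule takes the chosen value on $J$. The events for different values are therefore disjoint, which proves (a).

(b) Let $Z(F)\le k$, and choose $E\in\mathcal E$ with $E\subset F$. Since $Z(E)\le k$, part (a) leaves at most $\exp(d+\sqrt{dk})$ possibilities for $E^Z$.

Every term of $Z$ in $E^Z$ lies in $E$, and hence in $F$. Let $Z'$ be the subsequence of terms outside $E^Z$. The terms outside $F$ form a subsequence of $Z'$ that omits
$$Z(F)-Z(E^Z)\le k-\nu(Z)$$
terms. Given $E^Z$, apply (a) to $Z'$ and to each of the at most $e^p$ rules. Multiplying the counts and using $d\le p$ proves (b). □

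**Lemma 10.** *Let $\lambda=\inf_{F\in\mathcal F}P(F)$ and $\varepsilon>0$. Put $m=\lfloor4p/\varepsilon\rfloor$ and $k=m(\lambda+\varepsilon)+2\sqrt{m(\lambda+\varepsilon)}$. Suppose that $|\mathcal F_k(Z)|\le M$ with probability at least $3/4$ for $Z\sim P^m$. Then any collection of members of $\mathcal F$ with masses at most $\lambda+\varepsilon$ and pairwise distances greater than $6\varepsilon$ has at most $4M$ elements.*

*Proof.* Call a member $F$ of the collection *successful* if
$$P(F^Z\setminus F)\le\varepsilon,\qquad Z(F)\le k,\qquad |\mathcal F_k(Z)|\le M.$$
Each condition fails with probability at most $1/4$. For the first this follows from Lemma 8 and Markov's inequality, and for the second from Chebyshev's inequality.

If $F$ is successful, then $P(F^Z)\ge\lambda$ gives
$$P(F\setminus F^Z)=P(F)-P(F^Z)+P(F^Z\setminus F)\le2\varepsilon.$$
Thus $F$ is within $3\varepsilon$ of $F^Z\in\mathcal F_k(Z)$. Distinct successful members have distinct images, so at most $M$ members are successful. Each succeeds with probability at least $1/4$, and taking expectations finishes the proof. □

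### A.3 PROOF OF THEOREM 4

Lemma 9(b) is useful only with a lower bound on $\nu(Z)$. We therefore prove a conditional statement and apply it twice.

**Lemma 11.** *Let $0\le T_*\le T$ and $\kappa\ge0$. Suppose that for all $m\ge1$ and all $\delta\in(0,1)$, a sample $Z\sim P^m$ satisfies*
$$\nu(Z)\ge mT_*-\kappa\sqrt{mT_*\Lambda}\quad\text{with probability at least }1-\delta.\tag{H}$$
*Then (4) holds with $\Delta_*:=L-T_*$ in place of $\Delta$, and with $K$ depending only on $\kappa$.*

*Proof.* The symbol $\lesssim$ hides constants that depend only on $\kappa$. It suffices to obtain failure probability $6\delta$ for $\delta\le1/4$, since replacing $\delta$ by $\delta/6$ at most triples $\Lambda$. Put
$$\tilde L=\min_{F\in\mathcal F}P_S(F),\qquad V=L\Lambda+p\Delta_*,\qquad \tau=\sqrt{V/S},\qquad \bar\Delta=V/p\ge\Delta_*.$$

Every member of $\mathcal F$ contains a member of $\mathcal E$. So (H) gives $L-\tilde L\le\Delta_*+\kappa\sqrt{L\Lambda/S}$ with probability at least $1-\delta$. This is the first branch of the minimum in (4).

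For the second branch it is enough to show $L-\tilde L\lesssim\tau$. If $\Delta_*\le\tau$, this follows from the first branch. Assume then that $\tau<\Delta_*\le L$. From $S\tau^2=V$ we get
$$p\le S\tau,\qquad\Lambda\le S\tau,\qquad S\ge2.$$

**Step 1: covering the near-minimizers.** For $0<\varepsilon\le L$, let $\mathcal N(\varepsilon)$ be a maximal subset of $\{F\in\mathcal F:P(F)\le L+\varepsilon\}$ with pairwise distances greater than $16\varepsilon$. We claim that
$$\log|\mathcal N(\varepsilon)|\lesssim\frac V\varepsilon\,\omega(\varepsilon),\qquad \omega(\varepsilon):=\sqrt{\varepsilon/L}+\mathbb I[\varepsilon\le\bar\Delta]\sqrt{\varepsilon/\bar\Delta}.$$

Suppose first that $\varepsilon>\bar\Delta$. For each $F\in\mathcal N(\varepsilon)$ choose $E_F\in\mathcal E$ inside $F$. Then $P(F\setminus E_F)\le\Delta_*+\varepsilon\le2\varepsilon$ and $P(E_F)\le T+2\varepsilon$. The sets $E_F$ have pairwise distances greater than $12\varepsilon$. Apply Lemma 10 to $\mathcal E$ at scale $2\varepsilon$, where $k\lesssim dL/\varepsilon$. With Lemma 9(a) this gives
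$$\log|\mathcal N(\varepsilon)|\lesssim d\sqrt{L/\varepsilon}\le(V/\varepsilon)\sqrt{\varepsilon/L}.$$

Suppose next that $\varepsilon\le\bar\Delta$, and put $x=\bar\Delta/\varepsilon\ge1$. Take $m$ and $k$ as in Lemma 10 for $\mathcal F$. Then
$$mL\Lambda\le mV\le4p^2x,\qquad m(\Delta_*+\varepsilon)\le8px.$$
It follows that $dk\le2mLd+2d\sqrt{2mL}\lesssim p^2x$. By (H), with probability at least $3/4$,
$$k-\nu(Z)\le m(\Delta_*+\varepsilon)+(3+\kappa)\sqrt{mL\Lambda}\lesssim px.$$
Lemmas 9(b) and 10 give $\log|\mathcal N(\varepsilon)|\lesssim p\sqrt x=(V/\varepsilon)\sqrt{\varepsilon/\bar\Delta}$. This proves the claim.

**Step 2: reduction to a finite family.** From now on let
$$m=\lfloor S/2\rfloor,\qquad n=\lceil S/2\rceil,\qquad k=mL+2S\tau.$$
Let $Z$ be the first $m$ sample points, and let $P_n$ be the empirical measure of the other $n$. We show that for every $a\ge0$,
$$\mathbb P[\tilde L<L-a]\le2\,\mathbb P\big[\exists F\in\mathcal F_k(Z):P_n(F)<L-a+12\tau\big].$$

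Fix a sample with $\tilde L<L-a$ and a set $F$ attaining $\tilde L$. Permute the sample uniformly at random. The count $nP_n(F)$ is hypergeometric, with mean $n\tilde L$ and variance at most $SL\le(S\tau)^2$. With probability at least $3/4$ it is within $2S\tau$ of its mean. In that case
$$Z(F)=S\tilde L-nP_n(F)\le k.$$
By Lemma 8 and Markov's inequality, with probability at least $3/4$,
$$nP_n(F^Z\setminus F)\le4np/(m+1)\le4p\le4S\tau.$$
Both events hold with probability at least $1/2$. Then $F^Z\in\mathcal F_k(Z)$ and $P_n(F^Z)\le\tilde L+12\tau$. The permuted sample is again i.i.d., so averaging over samples gives the inequality.

We have $k\le3SL$. On the event in (H) we also have $k-\nu(Z)\le(3+\kappa)S\Delta_*$. By Lemma 9(b), with probability at least $1-\delta$,
$$\log|\mathcal F_k(Z)|\lesssim p+\sqrt{dSL}+\sqrt{pS\Delta_*}\lesssim S\tau.$$

**Step 3: chaining.** Let $\varepsilon_i=2^{-i}L$ for $0\le i\le r$, where $r$ is the last index with $\varepsilon_r\ge\tau$. Write $\mathcal N_i=\mathcal N(\varepsilon_i)$ and $\omega_i=\omega(\varepsilon_i)$. Then $\omega_i\le2$, and summing two geometric series gives $\sum_i\sqrt{\omega_i}\lesssim1$.

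Each $G\in\mathcal N_i$ has a parent $G'$ within distance $32\varepsilon_i$. For $i\ge1$ we take $G'\in\mathcal N_{i-1}$, by maximality. For $i=0$ we take $G'=\emptyset$.

Put $u_i=\log|\mathcal N_i|+\Lambda+i$. Since $\varepsilon_i(\Lambda+i)\le V(1+i)2^{-i}\le2V\omega_i$, Step 1 gives $u_i\lesssim V\omega_i/\varepsilon_i$. Apply (5) with $u=u_i$ to each $\mathbb I_G-\mathbb I_{G'}$. Outside an event of probability $\sum_ie^{-\Lambda-i}\le\delta$, for all $i$ and all $G\in\mathcal N_i$,
$$(P-P_n)(\mathbb I_G-\mathbb I_{G'})\lesssim\tau\sqrt{\omega_i}+\tau^2\omega_i/\varepsilon_i\lesssim\tau\sqrt{\omega_i}.$$
Summing along parents yields $(P-P_n)(G)\lesssim\tau$ for every $G\in\{\emptyset\}\cup\bigcup_i\mathcal N_i$.

**Step 4: the last link.** Condition on a $Z$ that satisfies the size bound of Step 2. We may assume that $\mathcal F_k(Z)$ is nonempty. For $F\in\mathcal F_k(Z)$, let $g=P(F)-L\ge0$, and choose a set $G$ as follows.

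- If $g>L$, let $G=\emptyset$.
- Otherwise take the largest $i\le r$ with $g\le\varepsilon_i$, and let $G\in\mathcal N_i$ be within $16\varepsilon_i$ of $F$. Here $\varepsilon_i\le2\max\{g,\tau\}$.

In both cases $P(F\triangle G)\le32(g+\tau)$. Apply (5) with $u=\log|\mathcal F_k(Z)|+\Lambda\lesssim S\tau$. With conditional probability at least $1-\delta$, all $F\in\mathcal F_k(Z)$ satisfy
$$(P-P_n)(\mathbb I_F-\mathbb I_G)\le8\sqrt{(g+\tau)u/n}+2u/n\le g+\tau+18u/n.$$
Therefore
$$L-P_n(F)=(P-P_n)(F)-g\le(P-P_n)(G)+\tau+18u/n\lesssim\tau.$$

The exceptional events in Steps 2–4 have total probability at most $3\delta$. Taking $a$ to be a large enough multiple of $\tau$ in Step 2 gives $\mathbb P[\tilde L<L-a]\le6\delta$. □

*Proof of Theorem 4.* The pair $(\mathcal E,\mathcal E)$ is $(d,d)$-layered, and it satisfies (H) with $T_*=\kappa=0$. By Lemma 11, for every $m$ and $\delta$,
$$\nu(Z)/m\ge T-K\sqrt{T\Lambda/m}$$
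with probability at least $1-\delta$. This is (H) for $(\mathcal F,\mathcal E)$, with $T_*=T$ and an absolute constant $\kappa$. A second application of Lemma 11 gives (4). □

### A.4 COMPLETING THE PROOFS

*Proof of Theorem 1.* Part (a) follows from Lemmas 6 and 7 and Theorem 4, since $p\le2Cd$.

For (b), condition on $\mathcal H_N$. Apply (5) to $-\mathbb I_{D_h}$, where $h$ attains $L_{N,\infty}$. With probability at least $1-\delta$,
$$L_{N,S}\le L_{N,\infty}+\sqrt{\frac{2L_{N,\infty}\log(1/\delta)}S}+\frac{2\log(1/\delta)}S.\tag{6}$$
This is trivial if no such $h$ exists. Passing to the limit along hypotheses with $P(D_h)\downarrow L$ gives the same bound with $L_{\infty,S}$ and $L$ in place of $L_{N,S}$ and $L_{N,\infty}$.

Now combine (1) and (6) at level $\delta/2$, and use $\Delta C\le2$. This proves (2) when $\Lambda\le S$. When $\Lambda>S$, (2) is trivial. □

*Proof of Corollary 2.* Part (a) follows from (2). For (b), it remains to show that $L_{N,\infty}\to L$.

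Fix $h\in\mathcal H^{\hat h,x_0}$ and $\gamma>0$. Subtract $\eta j$ from the $j$th bias of $h$, for every $j$. For each $x$, the class $h(x)$ is then the unique maximizer once $\eta$ is small. Choose $\eta$ so that this holds at $x_0$ and on a set of mass at least $1-\gamma$.

At each such point the prediction is locally constant in $W$. By continuity of measure, there is an open ball of parameters whose heads all agree with $h$ at $x_0$ and on a set of mass at least $1-2\gamma$. The Gaussian draws almost surely hit this ball. Hence $\limsup_NL_{N,\infty}\le P(D_h)+2\gamma$ almost surely. Let $P(D_h)\to L$ and $\gamma\to0$ along sequences. □

## B PROOF OF THEOREM 3

For the upper bound, combine (1) and (6) for $L_{\infty,S}$, and use $\Delta\le2\mu$. Truncation at $\ell$ does not increase the error and keeps it at most $\ell$. This settles the case $\Lambda/S>\ell$. Otherwise $\Lambda/S\le\sqrt{\ell\Lambda/S}\le\ell$, and the bound in (3) follows.

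The lower bound uses one testing problem, embedded in two ways.

### B.1 A TESTING PROBLEM

Consider $2n^2$ distinct *test points* indexed by $(i,j,z)\in[n]^2\times\{\pm1\}$. Let $0<s\le1/4$, $\theta\in[0,1]$ and $u,v\in\{\pm1\}^n$. Let $P_{u,v}$ give the point $(i,j,z)$ mass
$$\frac s{n^2}(1+\theta zu_iv_j).$$
The remaining mass $1-2s$ is placed on other points, in a way that does not depend on $\theta,u,v$. Write $P_0$ for the distribution with $\theta=0$.

**Lemma 12.** *Suppose that*

*(i) $L\ge s$ under $P_0$;*

*(ii) for all $\alpha,\beta\in\{1,2,3,4\}^n$ with $\alpha_i\ne\beta_j$ for all $i,j$, and under each of these distributions, $L$ is at most the mass of $\{(i,j,z):z(\alpha_i-\beta_j)<0\}$.*

*Then $L=s$ under $P_0$. For every estimator, one of these distributions has $L\le s$ and yields an error of at least $\frac18\min\{s,\sqrt{sn/S}\}$ with probability at least $3/8$.*

*Proof.* The first assertion is immediate from (i) and (ii).

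Given $u$ and $v$, let $\alpha_i$ equal $\alpha_+$ or $\alpha_-$ according to the sign $u_i$. Define $\beta_j$ from $v_j$ in the same way. The four requirements $\operatorname{sgn}(\alpha_i-\beta_j)=u_iv_j$ form the cycle
$$\alpha_+>\beta_+>\alpha_->\beta_->\alpha_+.$$
Drop the requirement that concerns the fewest pairs $(i,j)$, and meet the other three with the values $4,3,2,1$. The signs then match on at least three quarters of the pairs. By (ii), $L\le s(1-\theta/2)$ under $P_{u,v}$.

Take $\theta=\min\{1,\sqrt{n/(4Ss)}\}$, so that $b:=2Ss\theta^2\le n/2$. Let $Q$ be the average of $P_{u,v}^S$ over uniform $u,v$. For an independent copy $(u',v')$, put $q=u^{\mathsf T}u'/n$ and $q'=v^{\mathsf T}v'/n$. These are independent, and each has moment generating function at most $e^{\lambda^2/(2n)}$. With $g$ a standard Gaussian,
$$\begin{aligned}
1+\chi^2(Q\|P_0^S)&=\mathbb E(1+2s\theta^2qq')^S\le\mathbb Ee^{bqq'}\le\mathbb Ee^{b^2q^2/(2n)}\\
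&=\mathbb Ee^{bqg/\sqrt n}\le\mathbb Ee^{b^2g^2/(2n^2)}=(1-b^2/n^2)^{-1/2}<5/4.
\end{aligned}$$
The total variation distance between $Q$ and $P_0^S$ is thus at most $\frac12\sqrt{\chi^2}\le1/4$. Every test between them has an error probability of at least $3/8$. An estimate with error less than $\theta s/4$ would decide the test correctly, which proves the lemma. □

### B.2 THE FIRST TERM

Let $\hat h\equiv1$, $x_0=0$ and $n=\lfloor(d-1)/2\rfloor$. Choose distinct coordinate vectors $e,\xi_1,\dots,\xi_n,\zeta_1,\dots,\zeta_n$ in $\mathbb R^d$. The test points are $z(\xi_i+\zeta_j)$, and the remaining mass is at $e$.

By Lemma 6, $L=T$. Every closed halfspace through $0$ contains at least one of each two opposite test points, which gives (i). The halfspace with normal $-e-\sum_i\alpha_i\xi_i+\sum_j\beta_j\zeta_j$ gives (ii). Lemma 12 with $s=\ell$ yields
$$\mathcal R(\ell)\ge c\min\{\ell,\sqrt{\ell d/S}\}.$$

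For the dependence on $\delta$, compare the distributions $P_0$ with $s=(1-\eta)\ell$ and with $s=\ell$, where
$$\eta=\min\Big\{\tfrac12,\sqrt{\log(1/\delta)/(12S\ell)}\Big\}.$$
Their LDMs differ by $\eta\ell$. The KL divergence of the first from the second is at most the $\chi^2$ divergence, which equals $(2\eta\ell)^2/(2\ell(1-2\ell))\le4\eta^2\ell$.

The Bretagnolle–Huber inequality states that every test between $Q_0$ and $Q_1$ has an error probability of at least $\frac14e^{-\mathrm{KL}(Q_1\|Q_0)}$ (Tsybakov, 2009, Theorem 2.2). For the two $S$-fold products this is at least $\delta^{1/3}/4>\delta$. Hence $\mathcal R(\ell)\ge\eta\ell/2$. The two bounds together give the first term of (3).

### B.3 THE SECOND TERM

For $C\le3$ the second term of (3) is at most $\sqrt3$ times the first, so assume $C\ge4$. We construct a problem in which changing the label of $x_0$ forces disagreement between order $C^2$ pairs of classes.

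**The points.** Choose disjoint sets $A,B\subset\{3,\dots,C\}$, each of size $r=\lfloor(C-2)/2\rfloor\ge C/5$. Put $k=\lfloor(d-7)/2\rfloor\ge d/10$. We first work in $\mathbb R^{d+1}$ with linear scores $w_j^{\mathsf T}x$.

Use coordinate vectors $e,e',e'',\xi_1,\dots,\xi_k,\zeta_1,\dots,\zeta_k$, and five further coordinates for the coefficients of a quartic polynomial. Let $f_{ab}$ be the coefficient vector of $t\mapsto-(t-a)^2(t-b)^2$. Set $x_0=e$, with label 1, and use the following points.

| Type | Points and their labels under $\hat h$ |
|---|---|
| Anchor (I) | $e+e'\mapsto1$ |
| Anchors (II), $j\ge3$ | $f_{1j}+e\mapsto1$ and $f_{1j}-e\mapsto j$ |
| Anchors (III), $a\in A$ | $f_{2a}+e'\mapsto2$ and $f_{2a}-e'\mapsto a$ |
| Anchors (IV), $b\in B$ | $f_{1b}+e'\mapsto b$ and $f_{1b}-e'\mapsto1$ |
| Guards, $(a,b)\in A\times B$ | $f_{ab}+e''-e'\mapsto b$ |
| Test points | $f_{ab}+e''+e'+z(\xi_i+\zeta_l)\mapsto a$ |

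The test points are indexed by $(a,i)\in A\times[k]$, $(b,l)\in B\times[k]$ and $z=\pm1$. Thus $n=rk\ge Cd/50$.

Let $\psi(x)$ be the $e$-coordinate of $x$ minus twice its coefficient of $t^4$. Then $\psi\ge1$ at $x_0$ and at every listed point. The map $x\mapsto x/\psi(x)$ preserves all predictions, and linear scores on the hyperplane $\{\psi=1\}\cong\mathbb R^d$ are exactly affine scores. So the construction is an instance of the problem for $\mathcal H_{C,d}$. After this normalization the test points remain distinct from each other and from all other points.

Take $s=\mu/5\le1/(5C)$. Give each guard mass $s/r^2$ and each anchor mass $s$. There are at most $4C$ anchors, so together with the test points the total is at most $(4C+3)s\le1$. Put the remaining mass on anchor (I).

**The reference head.** In the two explicit heads below, class $j$ has weights $200(1,j,j^2,j^3,j^4)$ on the polynomial coordinates. The vector $f_{ab}$ then contributes $0$ to the scores of $a$ and $b$, and at most $-200$ to every other score. The remaining coordinates will contribute at most 50 in absolute value. So only $a$ and $b$ compete at a point built from $f_{ab}$. All weights not mentioned are zero.

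For $\hat h$, let the $e$-weight of class 1 be 4. Let the $e'$-weights be $0,1,2,3$ for class 1, the classes in $B$, the classes in $A$ and class 2, respectively. This gives $\hat h(x_0)=1$ and the labels in the table.

**Condition (i).** We use the following observation. If a head labels $f+y$ as $a$ and $f-y$ as $b\ne a$, then $(w_a-w_b)^{\mathsf T}y>0$. This follows by adding the two score inequalities, one of which is strict by the tie-breaking rule.

Let $h_W(x_0)\ne1$. If $h_W$ changes the label of an anchor, then $P_0(D_{h_W})\ge s$. Suppose that it keeps every anchor, and write $t_j=w_j^{\mathsf T}e'$.

Anchors (II) give $w_1^{\mathsf T}e>w_j^{\mathsf T}e$ for $j\ge3$. Hence $h_W(e)=2$ and $(w_2-w_1)^{\mathsf T}e>0$. Anchor (I) then forces $t_1>t_2$. With anchors (III) and (IV),
$$t_b>t_1>t_2>t_a\qquad\text{for all }a\in A,\ b\in B.$$

Fix a pair $(a,b)$. If its guard changes label, this costs $s/r^2$. Otherwise $(w_b-w_a)^{\mathsf T}(f_{ab}+e''-e')\ge0$, and $t_b>t_a$ gives
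$$(w_b-w_a)^{\mathsf T}(f_{ab}+e''+e')>0.$$
For each $(i,l)$, class $b$ then beats $a$ at one of the two test points $z=\pm1$. This costs $k^2s/n^2=s/r^2$ as well. Summing over the $r^2$ pairs gives $P_0(D_{h_W})\ge s$.

**Condition (ii).** Given $\alpha$ and $\beta$, define a head as follows.

- The $e$-weights of classes 1 and 2 are 4 and 5.
- The $e'$-weights are $0,1,3,4$ for the classes in $A$, class 2, class 1 and the classes in $B$, respectively.
- The $e''$-weight of each class in $B$ is 5.
- The $\xi_i$-weight of $a\in A$ is $10\alpha_{(a,i)}$, and the $\zeta_l$-weight of $b\in B$ is $10\beta_{(b,l)}$.

This head labels $x_0$ as 2. At anchor (I) class 1 has score 7, and every other score is at most 6. Anchors (II)–(IV) keep their labels, because the relevant weights are ordered as they are for $\hat h$. At a guard, $b$ has score 1 and $a$ has score 0. At a test point, the score of $a$ minus that of $b$ is
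$$10z\big(\alpha_{(a,i)}-\beta_{(b,l)}\big)-9.$$
So the label changes exactly when $z(\alpha_{(a,i)}-\beta_{(b,l)})<0$. This proves (ii).

Lemma 12, with $s=\mu/5\le\ell$ and $n\ge Cd/50$, now gives
$$\mathcal R(\ell)\ge c\min\{\mu,\sqrt{\mu Cd/S}\}.$$
Together with Appendix B.2, this completes the proof of Theorem 3. □
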